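# Local energy statistics with ±1 couplings: the local REM conjecture and the Mahler measure

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local REM conjecture of Bauke and Mertens predicts Poisson statistics for neighbouring energy levels of a disordered spin system. It is false for the usual $\pm J$ models. We ask whether it can hold at all when the only disorder is a random sign on each bond. We consider $N$ Ising spins on a ring, with couplings $\pm\lambda^{k-1}$ at distance $k<N/2$, where $0<\lambda<1$, and energies of size $o(N^{3/4})$. For algebraic $\lambda$ we prove that the conjecture holds if and only if the Mahler measure of $\lambda$ is at least 4. More generally, we find the exact threshold when the interaction is cut off at a range proportional to $N$. For transcendental $\lambda$ the conjecture holds outside a set of Hausdorff dimension zero.

## 1. Introduction.

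A system of $N$ Ising spins has about $2^N$ energy levels, which are strongly dependent functions of polynomially many couplings. Bauke and Mertens [BaMe] conjectured that this dependence cannot be seen on the scale of the mean level spacing. Near a prescribed energy the rescaled levels should form a Poisson process, as in the random energy model (REM), and the corresponding configurations should be almost orthogonal.

Bovier and Kurkova [BK] proved this for $p$-spin models and for short range spin glasses,
$$H_N(\sigma)=\sum_A r_AJ_A\prod_{x\in A}\sigma_x,$$
with deterministic translation invariant weights $r_A$ and independent couplings $J_A$. Number partitioning was treated by Borgs, Chayes and Pittel [BCP] and by Borgs, Chayes, Mertens and Nair [BCMN]. Later versions of the conjecture [BGK, CF] concern a random sample of the configurations, and hence much coarser energy scales.

All the results on the full spectrum that we know of require couplings that are continuous or take exponentially many values. Bauke and Mertens explain the Poisson law by the presence of more than $N$ random bits in each coupling. Bovier and Kurkova assume that the characteristic function of $J_A$ decays. They remark that some such hypothesis is needed, because couplings with finitely many values produce too few distinct energies.

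That argument is conclusive when the weights $r_A$ take a bounded number of values, but it does not apply to an interaction with a tail. This raises a question that does not seem to have been asked: *can the local REM conjecture hold when each $J_A$ is a single random bit, and what decides whether it does?*

We answer it for the exponentially decaying interaction on a ring,
$$H_N(\sigma)=\sum_{x\in\mathbb Z/N\mathbb Z}\ \sum_{1\le k<N/2}\lambda^{k-1}J_{x,k}\,\sigma_x\sigma_{x+k},\qquad J_{x,k}=\pm1,\tag{1.1}$$
at energies $o(N^{3/4})$. The answer depends on the arithmetic of $\lambda\in(0,1)$. If $\lambda$ is algebraic, the conjecture holds exactly when its Mahler measure $M(\lambda)$ is at least 4. Thus it holds for $\lambda=1/4$ and $3/4$, and fails for $1/3$, $1/2$, $2/3$ and $(\sqrt5-1)/2$. For $\lambda=3/4$ it holds although even the weakest bond is exponentially larger than the level spacing. If the interaction is cut off at a range $R$ proportional to $N$, then $R\log_2M(\lambda)$ takes the place of the number of bits in [BaMe], and we determine the logarithmic correction to the threshold as well.

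If $\lambda$ is transcendental, the conjecture can fail only when $\lambda$ is extremely well approximated by algebraic numbers of bounded Mahler measure. Such $\lambda$ form a set of Hausdorff dimension zero. We do not know whether there are any transcendental exceptions. We show that their absence would imply that the Salem numbers are nowhere dense in $(1,4)$.

The arithmetic ideas have antecedents in the theory of Bernoulli convolutions. We use Garsia's separation argument [Ga], and a variant of Pisot's method [Pi] for finding linear recurrences in almost geometric integer sequences. Breuillard and Varjú related the entropy of $\sum\pm\lambda^k$ to the Mahler measure [BV1], and its dimension to algebraic approximations of $\lambda$ [BV2]. Here we need joint local limit theorems on an exponentially small scale, which entropy estimates do not provide. In the transcendental case we obtain them from the reverse Minkowski theorem of Regev and Stephens-Davidowitz [RS]. The idea that a long tail can smooth out Bernoulli disorder also occurs in work on Anderson models [Ch].

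In Section 2 we prove an abstract theorem that derives the conjecture from two deterministic conditions on the weights. In Section 3 we apply it to exponential weights and prove the converse statements.

## 2. An abstract theorem.

Fix a square summable sequence $1=r_1\ge r_2\ge\dots>0$, and integers $R=R_N<N/2$ with $R/N\to\rho\in(0,1/2]$. A *bond of length* $k\le R$ is a set $A=\{x,x+k\}\subset\mathbb Z/N\mathbb Z$. For such a bond put $r_A=r_k$ and $\sigma_A=\sigma_x\sigma_{x+k}$. With independent fair signs $J_A$, let
$$H_N(\sigma)=\sum_Ar_AJ_A\sigma_A,\qquad s_N^2=N\sum_{k\le R}r_k^2,\qquad Y_N=H_N/s_N.$$
Note that $s_N\asymp\sqrt N$ and that the law of $H_N(\sigma)$ does not depend on $\sigma$. Write $b_N(\sigma,\sigma')$ for the covariance of $Y_N$. Let $\Sigma_N$ be $\{-1,1\}^N$ with $\sigma$ and $-\sigma$ identified.

Throughout the paper $E_N=o(N^{1/4})$ is a deterministic real sequence. Set
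$$\delta_N=\sqrt{2\pi}\,e^{E_N^2/2}|\Sigma_N|^{-1},\qquad X_N(\sigma)=\frac{Y_N(\sigma)-E_N}{\delta_N},\qquad\mathcal P_N=\sum_{\sigma\in\Sigma_N}\delta_{X_N(\sigma)}.$$
We say that the *local REM property* holds if $\mathcal P_N$ converges in law to the Poisson process of unit intensity on $\mathbb R$. The process used in [BK] has the points $2|X_N(\sigma)|$. Our proofs of convergence and of non-convergence apply to it too.

Let $w=(r_1,\dots,r_R)$, and let $|\cdot|$ be the Euclidean norm. For $T\ge1$ define a second Euclidean norm on $\mathbb R^R$, and its theta function, by
$$\|a\|_T^2=\min_{t\in\mathbb R}\left(|a-tw|^2+t^2/T^2\right),\qquad\Theta_T(m)=\sum_{a\in\mathbb Z^R}e^{-m\|a\|_T^2}.\tag{2.1}$$

**Assumptions A.**

(i) *For every $\epsilon>0$, $\Theta_{1/\delta_N}(\epsilon N)\to1$.*

(ii) *For every $L$ there is $\kappa>0$ such that the following holds for large $N$. Every $I\subset\{1,\dots,R\}$ that meets each block of $L$ consecutive integers in $\{1,\dots,R\}$ has a subset $I'$ with $|I'|\ge\kappa N$ and*
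$$\Big|\sum_{k\in I'}n_kr_k\Big|\ge2^{-N/2}\quad\text{for all nonzero }n\in\{0,\pm1,\pm2\}^{I'}.$$

**Theorem 2.1.** *Under Assumptions A the local REM property holds. Moreover, for all $b,\epsilon>0$,*
$$\mathbb P\Big(\exists\,\sigma\ne\sigma'\in\Sigma_N:\ |X_N(\sigma)|,|X_N(\sigma')|\le b,\ \Big|\sum_x\sigma_x\sigma'_x\Big|>\epsilon N\Big)\to0.\tag{2.2}$$

**Remark:** Assumption (i) says that the line through $w$ stays away from nonzero integer points, up to frequencies of the order of the inverse level spacing. It replaces the decay of the characteristic function assumed in [BK]. Assumption (ii) is needed only for exceptional configurations, and it is immediate for exponential weights.

As in [BK], the proof counts tuples of levels in a window. We will count only tuples in general position, and show separately that no others occur. Constants $c,C>0$ do not depend on $N$ or on the configurations, and $N$ is always large.

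Write $\langle y\rangle=\operatorname{dist}(y,\mathbb Z)$ and $Q(t)=\sum_{k\le R}\langle tr_k\rangle^2$. Then $Q(t)\ge t^2$ for $|t|\le1/2$.

**Proposition 2.2.** *Fix $\epsilon,K>0$. Uniformly in $T\ge1$,*
$$\sqrt N\int_{1/4<|t|\le KT/\sqrt N}e^{-\epsilon NQ(t)}dt\le C\,(\Theta_T(\epsilon N)-1)+o(1),\tag{2.3}$$
$$\sqrt N\int_{|t|\le KT/\sqrt N}e^{-\epsilon NQ(t)}dt\le C\,\Theta_T(\epsilon N).\tag{2.4}$$
*Assume A(i), take $T=1/\delta_N$, and let $Q'$ be $Q$ with at most $L$ terms omitted, where $L$ is fixed. Then*
$$\int_{|t|\le KT/\sqrt N}e^{-\epsilon NQ'(t)}dt\le CN^L.\tag{2.5}$$

*Proof.* For $|t|>1/2$ we have $Q(t)=|a-tw|^2$ for some nonzero $a\in\mathbb Z^R$. On the domain of integration $Nt^2/T^2\le K^2$. Since $|w|\ge1$,
$$\int_{\mathbb R}e^{-\epsilon N(|a-tw|^2+t^2/T^2)}dt\le\sqrt{\pi/(\epsilon N)}\ e^{-\epsilon N\|a\|_T^2}.$$
Summing over $a\neq0$, and using $Q(t)\ge t^2$ for $|t|\le1/2$, gives (2.3) and (2.4).

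For (2.5), split the domain into at most $N^L$ sets $S$, according to the intervals $[n/N,(n+1)/N)$ that contain the omitted numbers $tr_k$ modulo 1. In each nonempty $S$ choose $t'$ with $Q'(t')\le\inf_SQ'+1/N$. For $t\in S$,
$$Q(t-t')\le2Q'(t)+2Q'(t')+L/N^2\le4Q'(t)+(L+2)/N.$$
By (2.4), with $\epsilon/4$ and $2K$, the integral over $S$ is bounded. ◇

We will use Esseen's inequality [Es]: a random vector $V\in\mathbb R^n$ lies in a given box with sides $l_1,\dots,l_n$ with probability at most
$$C_n\,l_1\cdots l_n\int_{\forall j:\,|t_j|\le1/l_j}\big|\mathbb Ee^{i\pi(t,V)}\big|\,dt.\tag{2.6}$$

For a tuple $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^\ell)$, the *pattern* of a bond is $\boldsymbol\sigma_A=(\sigma^1_A,\dots,\sigma^\ell_A)$. Call a law of the signs *balanced* if they are independent and $|\mathbb EJ_A|\le1/2$. In that case $|\mathbb Ee^{i\pi yJ_A}|^2\le1-\frac34\sin^2\pi y\le e^{-2\langle y\rangle^2}$, so
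$$\Big|\mathbb E\exp\Big(i\pi\sum_jt_jH_N(\sigma^j)\Big)\Big|\le\exp\Big(-\sum_A\langle r_A(t,\boldsymbol\sigma_A)\rangle^2\Big).\tag{2.7}$$

We define *good* tuples recursively. The empty tuple is good. An $\ell$-tuple is good if its first $\ell-1$ entries form a good tuple and, for every $k\le R$, each element of $\{-1,1\}^\ell$ is the pattern of at least $4^{-\ell}N$ bonds of length $k$.

All but a fraction $e^{-cN}$ of the configurations $\sigma$ extend a given good tuple to a good tuple. Indeed, the bonds of length $k$ form disjoint cycles with at least three edges each. So the $n\ge4^{-\ell}N$ bonds of a given length and pattern contain a forest with at least $2n/3$ edges. On a forest the $\sigma_A$ are independent fair signs if $\sigma$ is uniform. Hence each sign occurs at least $n/4$ times, except with exponentially small probability. A union bound over lengths and patterns proves the claim.

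Comparing two patterns that differ only in the coordinate $j$ shows that, for a good tuple and all $k\le R$ and $t\in\mathbb R^\ell$,
$$\sum_{A\text{ of length }k}\langle r_k(t,\boldsymbol\sigma_A)\rangle^2\ge cN\sum_j\langle2t_jr_k\rangle^2.\tag{2.8}$$
This remains true if four bonds are dropped from the sum.

Fix $b>0$, and let $W(\boldsymbol\sigma)$ be the event that $|X_N(\sigma^j)|\le b$ for all $j$. From (2.4), (2.6)–(2.8) and A(i) we get, for every good $\ell$-tuple,
$$\mathbb P(W(\boldsymbol\sigma))\le C\delta_N^\ell.\tag{2.9}$$
The same bound holds under any balanced law. It also holds conditionally on at most four specified couplings of each length, since this conditioning only translates the box in (2.6).

**Proposition 2.3.** *Assume A(i). Let $U\subset[-b,b]$ be a finite union of intervals, and put*
$$F_N(\boldsymbol\sigma)=|\Sigma_N|^\ell\,\mathbb P\big(\forall j:X_N(\sigma^j)\in U\big)\,\mathbf 1_{\{\boldsymbol\sigma\text{ good}\}}.$$
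*Under the uniform law on $\Sigma_N^\ell$, $F_N$ is bounded in $L^2$ and converges to $|U|^\ell$ in probability.*

*Proof.* Let $\tilde{\mathbb P}$ have density proportional to
$$\exp\Big(E_N\sum_jY_N(\sigma^j)\Big)=\exp\Big(\sum_A\theta_AJ_A\Big),\qquad\theta_A=\frac{E_Nr_A}{s_N}\sum_j\sigma_A^j.$$
This law is balanced, because $\max|\theta_A|\to0$. Put $q=\sum_{j<j'}b_N(\sigma^j,\sigma^{j'})$. Then $\sum\theta_A^2=E_N^2(\ell+2q)$ and $\sum\theta_A^4=O(E_N^4/N)=o(1)$. The normalising constant is therefore
$$\prod_A\cosh\theta_A=\exp\big(E_N^2(\ell/2+q)+o(1)\big).$$
On $W(\boldsymbol\sigma)$ the tilting exponent is $\ell E_N^2+o(1)$. Hence, uniformly over all tuples and all events $W'\subset W(\boldsymbol\sigma)$,
$$|\Sigma_N|^\ell\,\mathbb P(W')=(1+o(1))\,e^{E_N^2q}\,(2\pi)^{\ell/2}\delta_N^{-\ell}\,\tilde{\mathbb P}(W').\tag{2.10}$$

Under the uniform law $\mathbb E_{\boldsymbol\sigma}$, each $b_N(\sigma^j,\sigma^{j'})$ with $j\ne j'$ is centred, and flipping one spin changes it by at most $4/N$. The bounded differences inequality shows that these covariances are $O(N^{-1/2})$ in probability, and that
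$$\mathbb E_{\boldsymbol\sigma}\,e^{2E_N^2q}\le e^{CE_N^4/N}\le C.\tag{2.11}$$
The $L^2$ bound follows from (2.9)–(2.11).

It remains to prove $F_N\to|U|^\ell$ along any sequence of good tuples with $(1+E_N^2)\max_{j\ne j'}|b_N(\sigma^j,\sigma^{j'})|\to0$. Along such a sequence,
$$\tilde{\mathbb E}Y_N(\sigma^j)=E_N\sum_{j'}b_N(\sigma^j,\sigma^{j'})+O(|E_N|^3/N)=E_N+o(1),$$
and the covariance matrix under $\tilde{\mathbb P}$ tends to the identity. Lindeberg's theorem gives
$$\psi_N(t):=\tilde{\mathbb E}\exp\Big(i\pi\sum_jt_j(Y_N(\sigma^j)-E_N)\Big)\to e^{-\pi^2|t|^2/2}.$$

Let $G(x)=\int\hat G(t)e^{i\pi(t,x)}dt$ be integrable, with $\hat G$ continuous and compactly supported. Then
$$\delta_N^{-\ell}\,\tilde{\mathbb E}\,G\big(X_N(\sigma^1),\dots,X_N(\sigma^\ell)\big)=\int\hat G(\delta_Nt)\psi_N(t)\,dt.$$
By (2.7) and (2.8), $|\psi_N(t)|\le\prod_je^{-cNQ(2t_j/s_N)}$. This is at most $e^{-c|t|^2}$ where $\max|t_j|\le s_N/8$. The rest of the integral is $o(1)$ by (2.3) and (2.4). By dominated convergence the limit is
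$$(2/\pi)^{\ell/2}\hat G(0)=(2\pi)^{-\ell/2}\int G.$$
Apply this to $G(x)=G_0(x)e^{i(y,x)}$ for all $y$, where $G_0$ is one strictly positive function of the above type. By Lévy's continuity theorem, the $\tilde{\mathbb P}$-law of $(X_N(\sigma^j))_j$, multiplied by $(2\pi)^{\ell/2}\delta_N^{-\ell}$, converges vaguely to Lebesgue measure. Now use (2.10). ◇

**Proposition 2.4.** *Under Assumptions A, for every $\ell\ge0$,*
$$\sum\mathbb P(W(\boldsymbol\sigma,\sigma))\to0.$$
*The sum runs over good $\ell$-tuples $\boldsymbol\sigma$, and over $\sigma\in\Sigma_N\setminus\{\sigma^1,\dots,\sigma^\ell\}$ such that $(\boldsymbol\sigma,\sigma)$ is not good.*

*Proof.* The sum has at most $e^{-cN}|\Sigma_N|^{\ell+1}$ terms, and $|\Sigma_N|\delta_N=e^{o(N)}$. For $\ell=0$ the claim follows from (2.9), since all $H_N(\sigma)$ have the same law.

Let $\ell\ge1$. Constants $\epsilon\le4^{-\ell}/2$ and $L$ will be chosen below. At a given length, call a pattern of $(\boldsymbol\sigma,\sigma)$ *frequent* if it occurs on at least $\epsilon N$ bonds. Every $p\in\{-1,1\}^\ell$ has a frequent extension $(p,1)$ or $(p,-1)$. Call the length *free* if both extensions of some $p$ are frequent. We distinguish three cases.

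*Case 1: all but at most $L$ lengths are free.* Let $t_0$ be the Fourier variable of $\sigma$. For a free length $k$, let $\mu$ be the maximum of $\langle r_k((t,p)+t_0p_0)\rangle$ over the frequent patterns $(p,p_0)$. Freeness gives $\langle2t_0r_k\rangle\le2\mu$. Comparing frequent extensions of two patterns that differ only in the coordinate $j$ then gives $\langle2t_jr_k\rangle\le4\mu$. The bonds of length $k$ contribute at least $\epsilon N\mu^2$ to the sum in (2.7).

The joint characteristic function is thus bounded by $\prod_{j=0}^\ell e^{-cNQ'(2t_j)}$, where $Q'$ omits the lengths that are not free. By (2.5) and (2.6), each term is at most $N^C\delta_N^{\ell+1}$. The total contribution of this case tends to zero.

*Case 2: more than $L$ lengths are not free, and $\sigma$ is not of the form $\sigma_x=\pm(-1)^x\sigma_x^j$ with $N$ even.* We first count these $\sigma$, given $\boldsymbol\sigma$. If $k$ is not free, then $\sigma_A$ is a function of $\boldsymbol\sigma_A$ on all but at most $2^\ell\epsilon N$ bonds of length $k$. There are two such lengths with $0<k'-k\le N/L$. The values $\sigma_A$ at these two lengths determine all the products $\sigma_y\sigma_{y+k'-k}$. These products and $k'-k$ consecutive spins determine $\sigma$. The number of possible $\sigma$ is therefore at most
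$$N^2\,2^{2^{\ell+1}}\,2^{N/L}\Big(\sum_{n\le2^\ell\epsilon N}\binom Nn\Big)^2.\tag{2.12}$$
Let $\kappa$ be given by A(ii) for blocks of length $L_0=2\ell+2$. Choose $\epsilon$ and $L$ so that (2.12) is at most $(16/15)^{\kappa N/2}$. It now suffices to show that
$$\mathbb P(W(\boldsymbol\sigma,\sigma))\le C(15/16)^{\kappa N}\delta_N^\ell.\tag{2.13}$$

Say that $k$ is *tied* if, for some $j$, the product $\sigma_A\sigma^j_A$ is constant on the bonds of length $k$. For fixed $j$, this means that translation by $k$ maps $\sigma\sigma^j$ to $\pm\sigma\sigma^j$. The integers with this property form a group $g_j\mathbb Z$. We have $g_j\ge2$, since $\sigma\sigma^j$ is neither constant nor alternating.

At most one $j$ has $g_j\le L_0$. Otherwise some $\sigma_A^j\sigma_A^{j'}$ would be constant at the length $g_jg_{j'}$, contrary to goodness. Hence a block of $L_0$ consecutive lengths contains at most $L_0/2+\ell<L_0$ tied ones. Let $I'$ be the set of untied lengths supplied by A(ii).

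For each $k\in I'$ there is a vector $v^k$, indexed by the bonds of length $k$, with entries $0,\pm1$ and at most four nonzero entries, such that
$$\sum_Av^k_A\boldsymbol\sigma_A=0,\qquad\sum_Av^k_A\sigma_A\in\{\pm2,\pm4\}.\tag{2.14}$$
The proof refines an observation on sign matrices in [BK, Section 3.1]. If two bonds have the same pattern $\boldsymbol\sigma_A$ but different $\sigma_A$, give them the values $1$ and $-1$. Otherwise $\sigma_A=\chi(\boldsymbol\sigma_A)$ for a function $\chi$ defined on the whole cube $\{-1,1\}^\ell$. If $\chi(p)=\chi(-p)$ for some $p$, give the value 1 to one bond of each of these two patterns. If $\chi$ has a nonzero alternating sum on a two-dimensional face, use one bond for each corner, with alternating signs. In the remaining case $\chi$ is odd and affine, hence linear. A linear function with values $\pm1$ on the cube is a coordinate up to sign, so $k$ would be tied. This proves (2.14).

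Call $k\in I'$ *active* if $J=\zeta_kv^k$ on the support of $v^k$, for some sign $\zeta_k$. These events are independent and have probability at least $1/8$. Let $\nu$ be the number of active lengths. Condition on the set of active lengths, and on all couplings outside the supports of their vectors $v^k$. By (2.14) this determines every $H_N(\sigma^j)$, while the $\nu$ signs $\zeta_k$ remain independent and fair.

By A(ii), different choices of these signs give values of $H_N(\sigma)$ at distance at least $4\cdot2^{-N/2}>2bs_N\delta_N$. So at most one choice puts $\sigma$ in the window. Using the conditional form of (2.9), we get
$$\mathbb P(W(\boldsymbol\sigma,\sigma))\le\mathbb E\big[2^{-\nu}\mathbf 1_{W(\boldsymbol\sigma)}\big]\le C\delta_N^\ell\,\mathbb E2^{-\nu},$$
which implies (2.13).

*Case 3: $N$ is even and $\sigma_x=\pm(-1)^x\sigma^j_x$ for some $j$.* There are at most $\ell$ such $\sigma$. By (2.10) and (2.11), it suffices to prove $\tilde{\mathbb P}(W(\boldsymbol\sigma,\sigma))=o(\delta_N^\ell)$ uniformly, where $\tilde{\mathbb P}$ is the tilted law of $\boldsymbol\sigma$.

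Fix $\gamma>0$, and apply (2.6) with the side for $H_N(\sigma)$ enlarged to $\gamma\sqrt N$. At length $k$ we have $\sigma_A=(-1)^k\sigma_A^j$. So (2.8) applies with $t_j$ replaced by $t_j+(-1)^kt_0$. The integrals over the other $\ell-1$ variables are $O(N^{-1/2})$ each. What remains is
$$\iint\exp\Big(-cN\sum_k\langle2(t_j+(-1)^kt_0)r_k\rangle^2\Big)dt_0\,dt_j,\qquad|t_0|\le\frac1{\gamma\sqrt N},\quad|t_j|\le\frac1{2bs_N\delta_N}.$$
For $|t_j|\le1/8$, the terms $k=1,2$ sum to at least $8r_2^2(t_0^2+t_j^2)$. This region contributes at most $C/N$, with $C$ independent of $\gamma$. For $|t_j|>1/8$, we bound the sum below by $Q(2t_j)/2-4t_0^2|w|^2$. By (2.3) this region contributes $o(1/N)$. Thus the probability is at most $(C\gamma+o(1))\delta_N^\ell$, and $\gamma$ was arbitrary. ◇

*Proof of Theorem 2.1.* Let $U$ be as in Proposition 2.3 and put $Z=\mathcal P_N(U)$. Let $Z_\ell$ count the good $\ell$-tuples with all their points in $U$, so that $Z_0=1$. The entries of a good tuple are distinct. Hence
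$$Z_\ell\,(Z-\ell)=Z_{\ell+1}+Z'_{\ell+1},$$
where $Z'_{\ell+1}$ counts the extensions that are not good. The two propositions give $\mathbb EZ_\ell\to|U|^\ell$ and $\mathbb EZ'_{\ell+1}\to0$. In particular $\mathbb EZ\to|U|$. By induction,
$$Z_\ell=Z(Z-1)\cdots(Z-\ell+1)$$
with probability tending to one.

The variables $Z_\ell$ are uniformly integrable. Indeed $Z_\ell\le Z^\ell$, and for $K>\ell$,
$$\mathbb E[Z_\ell;Z>K]\le\frac{\mathbb E[Z_\ell(Z-\ell)]}{K-\ell}\le\frac C{K-\ell}.$$
Every limit law of $Z$ therefore has factorial moments $|U|^\ell$, and so is Poisson. The means and the void probabilities thus converge to their Poisson values on finite unions of bounded intervals. This implies the convergence of $\mathcal P_N$ [Ka].

Finally, with probability tending to one all pairs in the window are good. Good pairs with overlap as in (2.2) form a vanishing fraction of $\Sigma_N^2$. By the $L^2$ bound of Proposition 2.3, their expected number in the window tends to zero. ◇

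## 3. Examples: exponentially decaying interactions.

From now on $r_k=\lambda^{k-1}$ with $0<\lambda<1$. We number the coordinates of $\mathbb R^n$ from 0, so that $w=(1,\lambda,\dots,\lambda^{R-1})$, and identify polynomials with their coefficient vectors.

Assumption A(ii) always holds. From $I$ we can select $\kappa N$ lengths whose successive weights have ratios at most $1/4$ and are all at least $3\cdot2^{-N/2}$. If $k$ is the first selected length with $n_k\ne0$, the sum in A(ii) has modulus at least $r_k(1-2\sum_{n\ge1}4^{-n})=r_k/3$.

The *Mahler measure* of a polynomial $f=f_d\prod_{j=1}^d(z-\xi_j)$ is
$$M(f)=|f_d|\prod_j\max(1,|\xi_j|).$$
It is multiplicative and satisfies $M(f)\le|f|\le2^dM(f)$. For algebraic $\xi$ we put $M(\xi)=M(f)$, where $f$ is the primitive minimal polynomial of $\xi$ in $\mathbb Z[z]$. If $P\in\mathbb Z[z]$ has degree less than $R$ and $P(\xi)\ne0$, the resultant of $f$ and $P$ is a nonzero integer. This gives the inequality behind Garsia's lemma [Ga]:
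$$|f_d|^R\prod_{j=1}^d|P(\xi_j)|\ge1.\tag{3.1}$$

### 3.1. Algebraic decay rates.

**Theorem 3.1.** *Let $\lambda\in(0,1)$ be algebraic of degree $d$, with $u$ conjugates on the unit circle. Let $R<N/2$, $R/N\to\rho>0$ and $E_N=o(N^{1/4})$. The local REM property holds if and only if*
$$2^{-N}e^{E_N^2/2}\,M(\lambda)^R\,N^{(d+u)/2}\to\infty.\tag{3.2}$$
*In that case (2.2) holds too. In particular, the model (1.1) has the local REM property if and only if $M(\lambda)\ge4$.*

The last assertion is the case $R=\lfloor(N-1)/2\rfloor$. Put
$$V_N=M(\lambda)^RN^{(d+u)/2},$$
so that (3.2) reads $V_N\delta_N\to\infty$.

Let $f=\sum_mf_mz^m$ be the minimal polynomial of $\lambda$, with roots $\lambda_1=\lambda,\lambda_2,\dots,\lambda_d$, and let $w_j=(\lambda_j^k)_{0\le k<R}$. The norm $|w_j|$ is of order $1$, $\sqrt N$ or $|\lambda_j|^R$, according as $|\lambda_j|$ is less than, equal to or greater than 1. Therefore
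$$V_N\asymp|f_d|^R\prod_{j=1}^d\big(\sqrt N\,|w_j|\big).\tag{3.3}$$

**Proposition 3.2.** *Fix $\epsilon>0$ and let $T=T_N\ge1$. Then $\Theta_T(\epsilon N)$ is bounded if $T\le V_N$, and tends to 1 if $T=o(V_N)$.*

*Proof.* For $n>d$ define $y:\mathbb R^n\to\mathbb R^{n-d}$ by $y(a)_k=\sum_mf_ma_{k+m}$. Let $\Gamma$ be the kernel of $y$ in $\mathbb Z^R$, a lattice of rank $d$. Since $y(w)=0$, we have $|y(a)|\le C\|a\|_T$ for all real $a$. So the $\|\cdot\|_T$-distance from $a$ to the span of $\Gamma$ is at least $c|y(a)|$. By Poisson summation, translating a lattice within its span does not increase its Gaussian sum. Summing over the cosets of $\Gamma$ gives
$$\Theta_T(\epsilon N)\le\Big(\sum_{n\in\mathbb Z}e^{-cNn^2}\Big)^R\sum_{a\in\Gamma}e^{-\epsilon N\|a\|_T^2}.$$
The first factor tends to 1. A lattice of rank $d$ with minimal norm $\mu$ has at most $(2n+1)^d$ points of norm at most $n\mu$. It therefore suffices to prove
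$$(\sqrt N\,\|a\|_T)^d\ge c\,V_N/T\qquad\text{for }a\in\Gamma\setminus\{0\}.\tag{3.4}$$

Write $a=\sum_j\beta_jw_j$. The $\beta_j$ are Galois conjugates of one another, so none of them vanishes. Hence
$$\det(a_{k+m})_{0\le k,m<d}=\prod_j\beta_j\prod_{j<j'}(\lambda_j-\lambda_{j'})^2\ne0.$$
We need a lower bound on this determinant. The map $y:\mathbb Z^n\to\mathbb Z^{n-d}$ is onto, because its transpose is multiplication by $f$, which is injective modulo every prime. The map $a\mapsto(a_0,\dots,a_{d-1},y(a))$ is triangular with determinant $f_d^{n-d}$. It follows that the initial segments of length $d$ of the elements of $\ker y\cap\mathbb Z^n$ form a sublattice of $\mathbb Z^d$ of index $|f_d|^{n-d}$. For $n=R-d+1$, all the rows of the determinant lie in this sublattice. Thus
$$\prod_j|\beta_j|\ge c\,|f_d|^R.\tag{3.5}$$

Next, for any complex numbers $\alpha_j$,
$$\Big|\sum_j\alpha_jw_j\Big|\ge c\max_j|\alpha_j||w_j|.$$
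To see this, apply the bounded operator $\prod_{j'\ne j}(S-\lambda_{j'})$, where $S$ is the shift. It kills every $w_{j'}$ with $j'\ne j$. It maps $w_j$ to a fixed nonzero multiple of its first $R-d+1$ entries, whose norm is comparable to $|w_j|$.

Apply this inequality to $a-tw_1$, where $t$ attains the minimum in (2.1). Since $|a-tw_1|\le\|a\|_T$ and $|t|\le T\|a\|_T$, we obtain
$$|\beta_1||w_1|\le CT\|a\|_T,\qquad|\beta_j||w_j|\le C\|a\|_T\quad(j\ge2).$$
Multiplying these bounds and using (3.3) and (3.5) proves (3.4). ◇

*Proof of Theorem 3.1.* If $V_N\delta_N\to\infty$, Proposition 3.2 gives A(i), and Theorem 2.1 applies.

Otherwise, pass to a subsequence on which $\gamma=(V_N\delta_N)^{-1}\ge c$. We will find deterministic sets of bounded cardinality which, with probability at least $9/10$, contain all the points of $\mathcal P_N$ in $[-1,1]$.

Fix $\sigma$, and let $\tilde{\mathbb P}$ be its tilted law from Proposition 2.3, with $\ell=1$. Every possible value $h$ of $H_N(\sigma)$ equals $P(\lambda)$ for an integer polynomial $P$ of degree less than $R$. Its conjugates $h_j=P(\lambda_j)$ depend only on $h$. Let $m_j$ be the $\tilde{\mathbb P}$-mean of the $j$-th conjugate of $H_N(\sigma)$, and put
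$$z_j(h)=\frac{h_j-m_j}{\sqrt N|w_j|},\qquad K(h)=\max_{j\ge2}|z_j(h)|,$$
with $K=0$ if $d=1$.

Let $n\ge1$. By (3.1) and (3.3), two distinct values with $K\le n$ give rescaled points at distance at least $c\gamma n^{1-d}$. Hence
$$\#\{h:\ |h/s_N-E_N|\le\delta_N,\ K(h)\le n\}\le1+Cn^{d-1}/\gamma.\tag{3.6}$$

We next bound the probability of a single value. Under any balanced law, $|\mathbb Ee^{i\pi tH_N(\sigma)}|\le e^{-NQ(t)}$. Apply (2.6) with side $\sqrt N/V_N$, and then (2.4) and Proposition 3.2 with $T=V_N$. This shows that, under any balanced law, every atom of $H_N(\sigma)$ has mass at most $C/V_N$.

Given $h$, choose $\varphi$ among the functions $\pm\operatorname{Re}z_j$ and $\pm\operatorname{Im}z_j$ so that $\varphi(h)\ge K(h)/2$. If $d=1$, take $\varphi=0$. We have
$$\varphi(H_N(\sigma))=\sum_Ac_A(J_A-\tilde{\mathbb E}J_A),\qquad\sum_Ac_A^2\le1,\quad|c_A|\le N^{-1/2}.$$
Hoeffding's lemma gives $\tilde{\mathbb E}e^{\varphi(H_N(\sigma))}\le e^{1/2}$. Tilting $\tilde{\mathbb P}$ by this exponential again gives a balanced law. Therefore
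$$\tilde{\mathbb P}(H_N(\sigma)=h)\le Ce^{-K(h)/2}/V_N.$$
By (2.10), a value $h$ in the window is taken on average by at most $C\gamma e^{-K(h)/2}$ configurations.

Let $n_1=n_0+\lceil2\log^+\gamma\rceil$, where $n_0$ is a large constant. By (3.6), the expected number of configurations in the window with $K>n_1$ is at most
$$C\sum_{n\ge n_1}\big(\gamma+(n+1)^{d-1}\big)e^{-n/2}\le1/10.$$
Again by (3.6), the number of values in the window with $K\le n_1$ is bounded, since $\gamma\ge c$. These values, rescaled, form the required sets.

Along a further subsequence, a fixed finite union of intervals $U\subset[-1,1]$ of total length 1 avoids all these sets. Then $\mathbb P(\mathcal P_N(U)=0)\ge9/10>e^{-1}$, which excludes Poisson convergence. ◇

**Remark:** By (3.1), $H_N$ takes at most $N^CM(\lambda)^R$ distinct values. If $M(\lambda)^\rho<2$, then for every realisation of the signs, all but a vanishing fraction of the configurations lie on exponentially degenerate levels.

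### 3.2. Transcendental decay rates.

For transcendental $\lambda$ and $B>1$ define
$$\omega_B(\lambda)=\limsup_{d\to\infty}\ \max_f\ \frac{\log(1/|f(\lambda)|)}{d\log d}.$$
The maximum is over the finitely many integer polynomials $f$ of degree $d$ with $M(f)\le B$.

**Theorem 3.3.** *Let $\lambda\in(0,1)$ be transcendental, and let $R<N/2$, $R/N\to\rho>0$ and $E_N=o(N^{1/4})$.*

(i) *If $\omega_B(\lambda)<1/2$ for some $B>2^{1/\rho}$, then the local REM property and (2.2) hold.*

(ii) *If $\omega_B(\lambda)=\infty$ for some $B<2^{1/\rho}$, then the local REM property fails.*

(iii) *Outside a set of Hausdorff dimension zero, $\omega_B(\lambda)=0$ for all $B$. For these $\lambda$, (i) applies to all such sequences $R$ and $E_N$.*

No recurrence is now available in advance. We will show that a failure of A(i) produces one. The first step is the following theorem, in which the determinant of a lattice is its covolume in its own span.

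**Theorem 3.4** (Regev and Stephens-Davidowitz [RS]). *Let $\mathcal L$ be a lattice of rank $n$ in a Euclidean space, all of whose sublattices have determinant at least 1. Then*
$$\sum_{a\in\mathcal L}e^{-\pi t^2\|a\|^2}\le3/2\qquad\text{for }t=10(\log n+2).$$

We write $\det$ and $\det_T$ for determinants with respect to $|\cdot|$ and $\|\cdot\|_T$. The zero lattice has determinant 1.

**Proposition 3.5.** *Let $T\ge1$ and $0<\eta<1$. Put $C_\lambda=\sqrt{2/(1-\lambda^2)}$ and $D=\lfloor\log(C_\lambda T)/\log(1/\eta)\rfloor$, and assume $R>2D$. Suppose that some nonzero sublattice $\Gamma\subset\mathbb Z^R$ satisfies $\det_T\Gamma\le\eta^{\operatorname{rank}\Gamma}$. Then there are an integer $1\le h\le D$ and a nonzero $f\in\mathbb Z[z]$ of degree at most $h$ such that*
$$M(f)^{R-2D}\le C_\lambda T,\qquad|f(\lambda)|\le C_\lambda(2\eta)^h.$$

*Proof.* For $n\le R$, equip $\mathbb R^n$ with the norm (2.1) formed with $w=(1,\dots,\lambda^{n-1})$. Explicitly,
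$$\|a\|_T^2=|a|^2-\frac{T^2(a,w)^2}{1+T^2|w|^2}.$$
For a lattice $\Delta\subset\mathbb Z^n$ with span $V$, it follows that
$$\det\nolimits_T\Delta=\det\Delta\,\Big(\frac{1+T^2\operatorname{dist}(w,V)^2}{1+T^2|w|^2}\Big)^{1/2}\ge\frac{\det\Delta}{C_\lambda T}\max\big(1,T\operatorname{dist}(w,V)\big).\tag{3.7}$$
Here the distance is Euclidean, and $\det\Delta\ge1$.

Choose $\Gamma$ of least rank among the lattices satisfying the hypothesis. For $0\le j\le R-n$ let $\pi_ja=(a_j,\dots,a_{j+n-1})$. Replacing $t$ by $t\lambda^j$ in (2.1) shows that $\pi_j$ is a contraction for the norms $\|\cdot\|_T$. We claim that the lattices $\Delta_j=\pi_0\Gamma+\dots+\pi_j\Gamma$ satisfy
$$\det\nolimits_T\Delta_j\le\eta^{\operatorname{rank}\Delta_j}.\tag{3.8}$$

The argument is of a kind familiar from the theory of semistable lattices [Gr]. Put $\Delta_{-1}=0$. Let $\phi$ be $\pi_j$ followed by the $\|\cdot\|_T$-orthogonal projection along the span of $\Delta_{j-1}$. Then $\phi(\Gamma)$ is a lattice of rank $\operatorname{rank}\Delta_j-\operatorname{rank}\Delta_{j-1}$, and
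$$\det\nolimits_T\Delta_j\le\det\nolimits_T\Delta_{j-1}\cdot\det\nolimits_T\phi(\Gamma).$$
If $\phi(\Gamma)\ne0$, then $\Gamma_0=\Gamma\cap\ker\phi$ has smaller rank than $\Gamma$, so $\det_T\Gamma_0\ge\eta^{\operatorname{rank}\Gamma_0}$. Since $\phi$ is a contraction,
$$\det\nolimits_T\phi(\Gamma)\le\det\nolimits_T\Gamma/\det\nolimits_T\Gamma_0\le\eta^{\operatorname{rank}\phi(\Gamma)}.$$
The outer inequality is trivial if $\phi(\Gamma)=0$. Induction on $j$ gives (3.8).

Let $\Delta^{(n)}=\Delta_{R-n}\subset\mathbb Z^n$, and let $h(n)$ be its rank. By (3.7) and (3.8), $1\le h(n)\le D$. So there is an $n$ with $R-D\le n<R$ and $h(n+1)\ge h(n)=:h$.

Let $I_n$ be the Euclidean orthogonal complement of $\Delta^{(n)}$. It consists of the polynomials $P$ of degree less than $n$ such that $z^jP\perp\Gamma$ for $0\le j\le R-n$. In particular $I_n+zI_n\subset I_{n+1}$. The dimension of $I_n$ is $s=n-h\ge R-2D\ge1$, and $I_n$ has codimension at most one in $I_{n+1}$.

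Starting from $f\in I_n$, impose successively the conditions $zf\in I_n,\dots,z^{s-1}f\in I_n$. Each costs at most one dimension, so a nonzero solution exists. All these spaces are rational, so we may take $f$ primitive in $\mathbb Z[z]$. Then $\deg f\le n-s=h$. By Gauss's lemma, $f,zf,\dots,z^{s-1}f$ is a basis of the lattice $I_n\cap\mathbb Z^n$.

Each Gram–Schmidt vector of this basis has the form $fP$ with $P$ monic. Its length is thus at least $M(fP)\ge M(f)$. The integer points of a rational subspace and those of its orthogonal complement form lattices with the same determinant. Hence
$$\det\Delta^{(n)}\ge\det(I_n\cap\mathbb Z^n)\ge M(f)^s.$$
Since $f\perp\Delta^{(n)}$, the distance from $w$ to the span of $\Delta^{(n)}$ is at least $|f(\lambda)|/|f|$. Now (3.7) and (3.8) give
$$C_\lambda T\eta^h\ge M(f)^s\max\Big(1,\frac{T|f(\lambda)|}{2^hM(f)}\Big),$$
which contains both assertions. ◇

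*Proof of Theorem 3.3.* (i) Take $T=1/\delta_N$ and $\eta=(\log N)^2/\sqrt N$, so that $D=O(N/\log N)$. Suppose that the hypothesis of Proposition 3.5 holds for infinitely many $N$. Along these $N$ we obtain polynomials $f$ with
$$M(f)\le2^{1/\rho}+o(1),\qquad\deg f\le h\le N,\qquad0<|f(\lambda)|\le N^{-h(1/2-o(1))}.$$
Their degrees tend to infinity, because $f(\lambda)\to0$ and only finitely many integer polynomials have bounded degree and measure. Thus $\omega_B(\lambda)\ge1/2$, a contradiction.

For large $N$, Theorem 3.4 therefore applies to $\mathbb Z^R$ with the norm $\|\cdot\|_T/\eta$. It gives $\Theta_T(m)-1\le1/2$ for some $m=O(N/(\log N)^2)$. Consequently
$$\Theta_T(\epsilon N)-1\le(\Theta_T(m)-1)^{\epsilon N/m}\to0.$$
This is A(i), and Theorem 2.1 applies.

For (ii) and (iii) we first pass from small values of polynomials to nearby roots. Let $r=\min(\lambda,1-\lambda)/2$. Every nonzero integer polynomial satisfies $M(f)\ge\prod|\xi|^{-1}$, the product being over its roots with $0<|\xi|<1$. So if $M(f)\le B$, the number of roots within distance $r$ of $\lambda$ is bounded in terms of $\lambda$ and $B$. The other roots contribute a factor at least $r^{d}$ to $|f(\lambda)|$, where $d=\deg f$. Hence, if $|f(\lambda)|\le d^{-\omega d}$ and $d^{-\omega/2}\le r$, then $f$ has a root $\xi$ with
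$$\deg\xi\le d,\qquad M(\xi)\le B,\qquad|\lambda-\xi|\le d^{-c\omega d},\tag{3.9}$$
where $c=c(\lambda,B)>0$.

(ii) We have (3.9) along a sequence with $d\to\infty$ and $\omega\to\infty$. Put $N=\lfloor c\omega d\log d/\log4\rfloor$. Then $|\lambda-\xi|\le4^{-N}$ and $d\log N=o(N)$.

A difference of two energies equals $P(\lambda)$, where $P\in\mathbb Z[z]$ has degree less than $R$ and the moduli of its coefficients sum to at most $N^2$. So $|P(\lambda)-P(\xi)|\le N^34^{-N}$. By (3.1), either $P(\xi)=0$ or $|P(\xi)|\ge N^{-2d}B^{-R}$. Recall that $B^\rho<2$ and $s_N\delta_N=2^{-N}e^{o(N)}$. It follows that, along this sequence, any two points of $\mathcal P_N$ are either exponentially close or exponentially far apart. This excludes Poisson convergence.

(iii) There are at most $C_B^d$ algebraic numbers of degree at most $d$ with $M(\xi)\le B$. A sharper bound is due to Dubickas and Konyagin [DK], but this one has a short proof. Fix an integer $m>2B^2$. Suppose that $L$ distinct minimal polynomials of degree $d$, with positive leading coefficients and measure at most $B$, are congruent modulo $m$. Their pairwise resultants are nonzero multiples of $m^d$. Apply Mahler's bound $|\operatorname{disc}F|\le n^nM(F)^{2n-2}$, where $n=\deg F$ [Ma], to their product. This gives
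$$m^{dL(L-1)}\le(Ld)^{Ld}B^{2L^2d},\qquad\text{so that}\qquad2^L\le mLd.$$
Thus each of the $m^{d+1}$ congruence classes contains $O(d)$ such polynomials, and the count follows.

If $\omega_B(\lambda)>0$, then by (3.9) there is a rational $\alpha>0$ such that, for infinitely many $d$, $\lambda$ is within $d^{-\alpha d}$ of one of these $C_B^d$ numbers. We have $\sum_dC_B^d\,d^{-s\alpha d}<\infty$ for every $s>0$. So for fixed $\alpha$ and $B$ the set of such $\lambda$ has Hausdorff dimension zero. Take the union over rational $\alpha$ and integer $B$. ◇

**Remark:** Recall that a Salem number $\tau>1$ satisfies $M(\tau)=\tau$ and is conjugate to $1/\tau$. Suppose that the Salem numbers were dense in an interval $[B',B]\subset(1,4)$. Those of degree at least $n$ would still be dense. Consider the set of $\lambda$ such that $|f(\lambda)|<d^{-nd}$ for the minimal polynomial $f$ of one of them, of degree $d\ge n$. It would be open and dense in $[1/B,1/B']$. By Baire's theorem some transcendental $\lambda$ would have $\omega_B(\lambda)=\infty$, and the model (1.1) would not have the local REM property.

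Removing the exceptional set for (1.1) would therefore prove that the Salem numbers are nowhere dense in $(1,4)$. This is a consequence of Boyd's conjecture on their limit points (see [Sm, Section 3.1]), and to our knowledge it is open.
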